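# The Price of Disjoint Blocks in the Randomized Block Sparse Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Randomized Block Sparse Kaczmarz method may draw its blocks from any covering of the $m$ equations, but it is usually run on a partition. We determine how much this restriction can cost per iteration. With the standard stepsize, every covering can be replaced by a partition whose row weights are smaller by a factor of at most $(1+o(1))\ln m$. These weights determine the expected dual descent up to a factor two, for all shrinkage parameters and consistent right-hand sides. The constant is sharp: without shrinkage, there are matrices on which every partition, however it is sampled, loses a factor $\ln m-7$ in the rate of the mean error. For blocks of at most $\tau$ rows the worst loss has order $\min\{\tau,\ln m\}$. For unit rows and no shrinkage, arbitrary stepsizes on blocks of unrestricted size reduce the worst loss to order $\sqrt{\ln m}$, and no further.

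**Key Words:** sparse Kaczmarz method, block coordinate descent, overlapping blocks, row paving, Kadison–Singer problem.

## 1 Introduction

**Overview.** Let $A\in\mathbb R^{m\times n}$ have no zero row, let $b\in\mathcal R(A)$ and let $\lambda\ge0$. The problem

$$\min_x\ \lambda\|x\|_1+\tfrac12\|x\|^2\quad\text{s.t.}\quad Ax=b \tag{1}$$

can be solved by using one block of equations at a time [4]. Petra [9] introduced the randomized version (RBSK) and identified it with block coordinate descent on the dual of (1).

In [9] the blocks may overlap. The analysis reduces this case to a partition by repeating equations, and the experiments use partitions only. The reduction is enough for convergence, but it changes the matrix. This raises a question: *how much faster can a covering be than the best partition of the original equations?*

**Contribution and Organization.** We compare progress per iteration. Each block has one scalar stepsize, and the sampling probabilities are free on both sides.

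Section 2 attaches row weights to a block scheme and reviews earlier work. Sections 3 and 4 concern the stepsize $\|A_B\|^{-2}$ of [9]. In Section 3 we show that a partition reproduces the weights of any covering up to a factor $(1+o(1))\ln m$. We also treat bounded block size and bounded depth of overlap. Section 4 gives matching lower bounds, with the sharp constant for $\lambda=0$ and up to an absolute factor for every $\lambda\ge0$.

In Section 5 we allow arbitrary stepsizes, for $\lambda=0$ and unit rows. Coverings gain only a constant from this freedom. Partitions can use steps far beyond $2\|A_B\|^{-2}$, stabilized by other blocks, and their worst loss drops to order $\sqrt{\ln m}$. The two discrepancy theorems that we use are stated in the Appendix.

**Notation.** We write $[m]=\{1,\dots,m\}$ and assume $m\ge2$. The rows of $A$ are $a_i^\top$, and $A_B$ consists of the rows indexed by $B$. We put

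$$G_B=A_B^\top A_B=\sum_{i\in B}a_ia_i^\top,\qquad L_B=\|G_B\|=\|A_B\|^2,\qquad L_\emptyset=0.$$

Matrix norms are spectral norms, and $\preceq$ is the semidefinite order. Further, $\|r\|_w^2=\sum_iw_ir_i^2$ and $\|h\|_Q^2=\langle h,Qh\rangle$. The unit vectors are $\mathbf e_i$, and $\mathbb 1$ is the vector of ones. $S_\lambda$ denotes soft shrinkage, $x^*$ the solution of (1), and $C$ an absolute constant that may change between occurrences.

## 2 Block Schemes and Their Weights

A *scheme* consists of nonempty blocks $B_1,\dots,B_c$ covering $[m]$, probabilities $p_\ell\ge0$ and stepsizes $t_\ell>0$. Starting from $z^{(0)}=x^{(0)}=0$, each iteration independently draws $\ell\sim p$ and sets

$$z^{(k+1)}=z^{(k)}-t_\ell A_{B_\ell}^\top\big(A_{B_\ell}x^{(k)}-b_{B_\ell}\big),\qquad x^{(k+1)}=S_\lambda(z^{(k+1)}). \tag{2}$$

The scheme is *standard* if $t_\ell=1/L_{B_\ell}$. It is a *partition scheme* if its blocks are disjoint. Its *weights* and its *mean matrix* are

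$$w_i=\sum_{\ell:\,i\in B_\ell}p_\ell t_\ell,\qquad M=\sum_iw_ia_ia_i^\top=\sum_\ell p_\ell t_\ell G_{B_\ell}.$$

Standard schemes satisfy $M\preceq I$. We denote by $\rho$ the smallest eigenvalue of $M$ on $\mathcal R(A^\top)$. Primed quantities always refer to a second scheme.

**Expected Descent.** By [9], iteration (2) is a block gradient step for

$$\psi(y)=\tfrac12\|S_\lambda(A^\top y)\|^2-\langle b,y\rangle,$$

where $z=A^\top y$, $x=S_\lambda(z)$ and $\nabla\psi(y)=Ax-b$. Let $y^+$ be the successor of $y$ under a standard scheme. A step on block $B$ lowers $\psi$ by at least $\|A_Bx-b_B\|^2/(2L_B)$, by the block descent lemma. By convexity it lowers $\psi$ by at most twice that amount. Hence

$$\tfrac12\|Ax-b\|_w^2\le\psi(y)-\mathbb E[\psi(y^+)]\le\|Ax-b\|_w^2. \tag{3}$$

The best constant in a one-step contraction of the dual gap is

$$\gamma(\lambda,b)=\inf_{y:\ \psi(y)>\psi^*}\frac{\psi(y)-\mathbb E[\psi(y^+)]}{\psi(y)-\psi^*},\qquad\psi^*=\min\psi.$$

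For two standard schemes we conclude that

$$w'\ge w/\Gamma\quad\Longrightarrow\quad\rho'\ge\frac\rho\Gamma\quad\text{and}\quad\gamma'(\lambda,b)\ge\frac{\gamma(\lambda,b)}{2\Gamma}\ \text{ for all }\lambda,b. \tag{4}$$

The same argument applies to the smoothed method of [9].

**The Linear Case.** Let $\lambda=0$. The error $h^{(k)}=x^{(k)}-x^*$ lies in $\mathcal R(A^\top)$, and $\mathbb E h^{(k)}=(I-M)^kh^{(0)}$. Thus, for a standard scheme, $1-\rho$ is the exact worst-case rate of the mean error, compare [2]. For any scheme we define the mean-square rate $\mu$ by

$$1-\mu=\sup_{b\in\mathcal R(A)}\ \limsup_{k\to\infty}\big(\mathbb E\|h^{(k)}\|^2\big)^{1/k}.$$

By Jensen's inequality, every eigenvalue $\nu$ of $M$ on $\mathcal R(A^\top)$ satisfies $(1-\nu)^2\le1-\mu$. Together with (3) and $\psi-\psi^*=\frac12\|h\|^2$, this gives

$$\mu\le2\rho,\qquad M\preceq2I\ \text{ if }\mu>0,\qquad\mu\ge\rho\ \text{ for standard schemes}. \tag{5}$$

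**Earlier Work.** Schöpfer and Lorenz [10] proved linear convergence for arbitrary coverings, and accelerated rates for partitions are given in [11]. Needell and Tropp [8] related good partitions to row pavings, and Necoara [7] used pavings for block steps of gradient type.

The closest comparison known to us is due to Tu et al. [12]. For block Gauss–Seidel with *exact* block solves, they show that fixed partitions can be arbitrarily slower than random subsets of the same size. For standard schemes (2), we will see that the loss is bounded in terms of $m$ alone.

## 3 From Coverings to Partitions

Fix a standard scheme and put $q_\ell=p_\ell/L_{B_\ell}$, so that

$$w_i=\sum_{\ell:\,i\in B_\ell}q_\ell,\qquad\sum_\ell q_\ell L_{B_\ell}=1.$$

Define the *cost* of a set $B$ as $L_B\max_{i\in B}w_i$. Suppose that the costs of the blocks of a partition add up to $\Gamma$. Sampling these blocks in proportion to their costs gives a standard partition scheme with $w'\ge w/\Gamma$. So we have to find a cheap partition.

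The rows with $w_i\|a_i\|^2\le1/m$ become singletons, at a total cost of at most $1$. Let $R$ be the set of the other rows. For $\delta\in(0,1)$ and $s>0$ put

$$J(s)=\{i\in R:\ \delta s<w_i\le s\},\qquad\kappa(s)=\sum_\ell q_\ell L_{B_\ell\cap J(s)},\qquad\alpha(s)=\max_{i:\,w_i>s}\|a_i\|^2,$$

where an empty maximum is zero. Then

$$\sum_{i\in J(s)}w_ia_ia_i^\top=\sum_\ell q_\ell G_{B_\ell\cap J(s)}\preceq\kappa(s)I. \tag{6}$$

The weights may spread over arbitrarily many scales. The next lemma rests on the fact that a single block contributes substantially to only about $\ln m$ of them.

**Lemma 3.1.** *We have*

$$\int_0^\infty\kappa(s)\,\frac{ds}s\le\ln\frac m\delta+1,\qquad\int_0^\infty\alpha(s)\,ds\le1.$$

*Proof.* Fix $\ell$ and write $L=L_{B_\ell}$. If $i\in B_\ell\cap J(s)$, then $s\ge w_i>1/(m\|a_i\|^2)\ge1/(mL)$. Moreover $\delta sG_{J(s)}\preceq M\preceq I$. Therefore

$$\int_0^\infty L_{B_\ell\cap J(s)}\frac{ds}s\le\int_{1/(mL)}^\infty\min\Big\{L,\frac1{\delta s}\Big\}\frac{ds}s=L\Big(\ln\frac m\delta+1\Big).$$

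Multiplying by $q_\ell$ and summing proves the first bound.

The second integral is the area of $\bigcup_i[0,w_i]\times[0,\|a_i\|^2]$. Integrating in the other direction, it equals

$$\int_0^\infty\max_{i:\,\|a_i\|^2>u}w_i\ du\le\int_0^\infty\sum_{\ell:\,L_{B_\ell}>u}q_\ell\ du=1.\qquad\square$$

### 3.1 Blocks of Arbitrary Size

We round the weights to a randomly shifted geometric grid. This device is familiar from the max coloring problem [1]. For $F\ge0$ and $0<g<1$,

$$\int_0^1\sum_{j\in\mathbb Z}F(g^{j+\theta})\,d\theta=\frac1{\ln(1/g)}\int_0^\infty F(s)\frac{ds}s. \tag{7}$$

Plain rounding loses a factor $e$. To remove it, we let each row choose among many levels of a fine grid.

**Theorem 3.2.** *For every standard scheme there is a standard partition scheme with $w'\ge w/\Gamma$, where*

$$\Gamma\le\min\big\{e\ln m+7,\ \ \ln m+C(\ln m)^{4/5}\big\}.$$

*In particular, the conclusions of (4) hold.*

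*Proof.* Take $\delta=g=1/e$. For each $\theta$, the sets $J(g^{j+\theta})$ partition $R$. By (6), the cost of $J(s)$ is at most $sL_{J(s)}\le e\kappa(s)$. By (7) and Lemma 3.1, some $\theta$ gives a total cost of at most $1+e(\ln m+2)$. This is the first bound.

For the second bound let $0<\varepsilon\le\frac12$ and $g=1-\varepsilon$. Let $N$ be the least integer with $g^N\le\varepsilon$, and take $\delta=g^N\in(\varepsilon/2,\varepsilon]$. Put $s_j=g^{j+\theta}$.

A row $i\in R$ lies in exactly $N$ of the sets $J(s_j)$, and the smallest of the corresponding $s_j$ is below $w_i/g$. Hence

$$Z_i:=\sum_{j:\,i\in J(s_j)}\frac1{s_j}\ge\frac g{w_i}\cdot\frac{1-\delta}\varepsilon\ge\frac{g^2}{\varepsilon w_i}.$$

Let $\pi_{ij}=1/(s_jZ_i)$ if $i\in J(s_j)$, and $\pi_{ij}=0$ otherwise. For the finitely many $j$ with $J(s_j)\ne\emptyset$ define

$$\Lambda_j=\frac{\varepsilon\kappa(s_j)}{g^2s_j}+\frac{\alpha(\delta s_j)}{\varepsilon^2}.$$

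By (6) we have $\sum_i\pi_{ij}a_ia_i^\top\preceq\Lambda_jI$. Also $\|a_i\|^2\le\varepsilon^2\Lambda_j$ whenever $\pi_{ij}>0$.

Apply Lemma A.2 with $u_{ij}=a_i/\sqrt{\Lambda_j}$. It partitions $R$ into sets $P_j\subseteq J(s_j)$ with $L_{P_j}\le(1+\varepsilon)^2\Lambda_j$. Their total cost is at most $(1+\varepsilon)^2\sum_js_j\Lambda_j$. We average this bound over $\theta$, using (7), Lemma 3.1 and $\ln(1/g)\ge\varepsilon$. For some $\theta$ we obtain

$$\Gamma\le1+\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\Big(\ln\frac{2m}\varepsilon+1\Big)+\frac{2(1+\varepsilon)^2}{\varepsilon^4}.$$

The choice $\varepsilon=\min\{\frac12,(\ln m)^{-1/5}\}$ completes the proof. $\square$

The first bound is constructive: one sorts the weights and tries at most $m+1$ shifts. The second is an existence statement.

### 3.2 Small Blocks and Shallow Overlap

The blocks of Theorem 3.2 may be larger than those of the covering. If only $\tau$ rows can be processed at once, they have to be cut.

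**Lemma 3.3.** *Let $J\subseteq[m]$, let the sets $T_\ell\subseteq J$ have at most $\tau$ elements, and let $\xi_\ell\ge0$ satisfy $\sum_{\ell:\,i\in T_\ell}\xi_\ell\ge1$ for all $i\in J$. Put $\varphi=\sum_\ell\xi_\ell L_{T_\ell}$. Then $J$ has a partition into sets $P$ of at most $\tau$ elements with $\sum_PL_P\le384\,\varphi$.*

*Proof.* Discard the indices with $\xi_\ell=0$ or $T_\ell=\emptyset$. Say that $\ell$ has type $k\in\mathbb Z$ if $2^{k-1}<L_{T_\ell}\le2^k$. Let $X_k$ be the sum of the $\xi_\ell$ of type $k$, and open $\lceil X_k\rceil$ bins of type $k$. For such a bin $j$ and $i\in J$ put

$$\pi_{ij}=\frac{\sum_{\ell\text{ of type }k,\ i\in T_\ell}\xi_\ell}{\lceil X_k\rceil\sum_{\ell:\,i\in T_\ell}\xi_\ell},\qquad u_{ij}=\frac1{\sqrt2}\begin{pmatrix}2^{-k/2}a_i\\ \tau^{-1/2}\end{pmatrix}.$$

Let $\ell$ have type $k$. The matrix with rows $u_{ij}^\top$, $i\in T_\ell$, consists of two column blocks of squared norm at most $\frac12$ each. Thus $\sum_{i\in T_\ell}u_{ij}u_{ij}^\top\preceq I$. It follows that $\sum_i\pi_{ij}u_{ij}u_{ij}^\top\preceq I$, and that $\|u_{ij}\|\le1$ whenever $\pi_{ij}>0$.

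Lemma A.2 with $\varepsilon=1$ distributes $J$ over the bins. A bin $P$ of type $k$ then has $L_P\le8\cdot2^k$ and at most $8\tau$ elements. Cut each bin into at most eight sets of size at most $\tau$. The resulting sum is at most

$$64\sum_k\lceil X_k\rceil2^k\le64(2\varphi+4L_J).$$

Finally $L_J\le\varphi$, because $G_J\preceq\sum_\ell\xi_\ell G_{T_\ell}$. $\square$

**Theorem 3.4.** *Suppose that the blocks of a standard scheme have at most $\tau$ rows, and that each row lies in at most $r$ blocks, $r\ge2$. Then there is a standard partition scheme with blocks of at most $\tau$ rows and $w'\ge w/\Gamma$, where*

$$\Gamma\le\min\{\tau,\ C\ln m,\ C\ln r\}.$$

*Proof.* The partition into singletons costs $\sum_\ell q_\ell\sum_{i\in B_\ell}\|a_i\|^2\le\tau$.

For the second bound take $\delta=1/e$. Apply Lemma 3.3 to $J(s)$ with $T_\ell=B_\ell\cap J(s)$ and $\xi_\ell=eq_\ell/s$. This partitions $J(s)$ at a cost of at most $384e\,\kappa(s)$. Now (7) and Lemma 3.1 give $\Gamma\le1+384e(\ln m+2)$.

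For the third bound, make the rows of weight zero singletons and use the sets $\tilde J(s)=\{i\in[m]:s/e<w_i\le s\}$. The blocks $B_\ell\ni i$ with $q_\ell<w_i/(2r)$ contribute at most half of $w_i$. Hence Lemma 3.3 applies to $\tilde J(s)$ with

$$T_\ell=\{i\in B_\ell\cap\tilde J(s):\ w_i\le2rq_\ell\},\qquad\xi_\ell=2eq_\ell/s.$$

The set $T_\ell$ is empty unless $q_\ell\le s<2erq_\ell$. So (7) gives $\Gamma\le768e\ln(2er)$. $\square$

If all weights are equal, a single application of Lemma 3.3 gives $\Gamma\le384$. The logarithm therefore comes from unequal weights. In this it differs from the classical gap between integral and fractional covers [5].

## 4 Coverings versus Partitions: The Worst Case

We use mutually orthogonal groups of nearly parallel rows. Fix integers $d_1,\dots,d_K\ge2$, and put $D=\max_kd_k$ and $\eta=1/(2D^2)$. Define

$$A=\operatorname{diag}(V_{d_1},\dots,V_{d_K}),\qquad V_d=\big((1-\eta d)\mathbb 1\mathbb 1^\top+\eta d\,I\big)^{1/2}\in\mathbb R^{d\times d}. \tag{8}$$

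This matrix is symmetric and invertible, and has unit rows. The eigenvalues of $V_d^2$ are $\eta d$ on $\mathbb 1^\perp$ and $d(1-\eta(d-1))\ge\eta d$ on $\mathbb 1$.

Let $u_k$ be the normalized indicator vector of group $k$. If a set $B$ contains $n_{Bk}$ rows of that group, then

$$L_B\ge\langle u_k,G_Bu_k\rangle\ge(1-\eta D)\,n_{Bk}. \tag{9}$$

A *transversal scheme* is a standard scheme whose random block contains exactly one row of each group, uniformly distributed in that group. Its blocks have $L_B=1$, and the rows of group $k$ have weight $1/d_k$. Hence $\rho=\eta$. Put

$$\phi(d)=\frac1d-\frac1{d^2},\qquad\Theta=(1-\eta D)\sum_{j=1}^D\ \max_{k:\,d_k\ge j}\phi(d_k).$$

**Lemma 4.1.** *Let $A$ be given by (8) and let $b=A\mathbb 1$. Compare a transversal scheme with any standard partition scheme. Then $\rho\ge\Theta\rho'$, and $\gamma(\lambda,b)\ge\frac14\Theta\,\gamma'(\lambda,b)$ for every $\lambda\ge0$.*

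*Proof.* We first show that, for $\beta\ge0$,

$$w_i'\ge\beta\phi(d_k)\ \text{ for all $k$ and all $i$ in group }k\quad\Longrightarrow\quad\beta\Theta\le1. \tag{10}$$

All rows of a block $B$ of the partition have the same weight $\omega_B=p'_B/L_B$. Thus

$$1=\sum_B\omega_BL_B=\int_0^\infty\sum_{B:\,\omega_B\ge s}L_B\ ds.$$

For $s\le\beta\phi(d_k)$ the inner sum includes all blocks that meet group $k$. By (9) it is at least $(1-\eta D)d_k$. So the integral is at least $1-\eta D$ times the area of $\bigcup_k[0,\beta\phi(d_k)]\times[0,d_k]$. This product is $\beta\Theta$, which proves (10).

Let row $i$ belong to a group of size $d$, and put $v=A^{-1}\mathbf e_i$. The spectral decomposition of $V_d$ gives

$$\langle v,M'v\rangle=w_i',\qquad\|v\|^2\ge\frac{\phi(d)}\eta,\qquad v_i^2\ge\frac{(1-1/d)^2}{\eta d}\ge\frac{\phi(d)}{2\eta}.$$

The first two relations imply

$$w_i'\ge(\rho'/\eta)\,\phi(d), \tag{11}$$

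and (10) yields $\Theta\rho'\le\eta=\rho$.

Now let $\lambda\ge0$. Since $x^*=\mathbb 1$,

$$\psi(y)-\psi^*=\tfrac12\|x-\mathbb 1\|^2+\sum_j(\lambda-z_j+x_j).$$

Each summand lies in $[0,2\lambda]$ and vanishes if $x_j>0$. Hence $\psi(y)-\psi^*\le\frac12(1+4\lambda)\|x-\mathbb 1\|^2$. By (3), the transversal scheme has $\gamma\ge\eta/(1+4\lambda)$.

For the partition take $x=\mathbb 1-v/v_i$, so that $x_i=0$. As $A$ is invertible, there is $y$ such that $z=A^\top y$ satisfies $S_\lambda(z)=x$ and $z_i=-\lambda$. At this point the dual gap is at least $\frac12(1+4\lambda)$. By (3), the expected descent is at most $w_i'/v_i^2$. Therefore

$$\gamma'\le\frac{4\eta\,w_i'}{(1+4\lambda)\phi(d)}\le\frac{4\gamma\,w_i'}{\phi(d)}.$$

Apply (10) with $\beta=\gamma'/(4\gamma)$. $\square$

**Theorem 4.2.** *In each of the following cases there are a matrix with at most $m$ unit rows, a vector $b$ and a standard scheme with $\rho>0$ such that every standard partition scheme, with blocks of any size, satisfies*

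$$\rho\ge\Gamma\rho',\qquad\gamma(\lambda,b)\ge\tfrac14\Gamma\,\gamma'(\lambda,b)\quad\text{for all }\lambda\ge0.$$

*(a) For $m\ge4$ one can take $\Gamma=\ln m-7$.*

*(b) For integers $\tau\ge1$ and $m,r\ge2$ one can take $\Gamma=C^{-1}\min\{\tau,\ln m,\ln r\}$, with a scheme whose blocks have at most $\tau$ rows and in which each row lies in at most $r$ blocks.*

*Proof.* (a) Let $D=\lfloor m/2\rfloor$ and $d_k=\lfloor D/k^2\rfloor$, for all $k\ge1$ with $d_k\ge2$. There are at most $\pi^2D/6\le m$ rows. Sample uniformly from all sets with one row in each group.

For $2\le j\le D$, the index $k=\lfloor\sqrt{D/j}\rfloor$ has $d_k\ge j$ and

$$\phi(d_k)\ge\frac{k^2}D-\frac1{j^2}\ge\frac1j-\frac2{\sqrt{Dj}}-\frac1{j^2}.$$

Summing over $j$ gives at least $\ln(D+1)-1-4-0.65\ge\ln m-6.35$. Since $\phi\le\frac14$, the factor $1-\eta D$ lowers the sum in $\Theta$ by at most $\frac18$. So $\Theta\ge\ln m-7$, and Lemma 4.1 applies.

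(b) Let $K=\min\{\tau,\lfloor\log_2(m+2)\rfloor-1,\lfloor\log_2r\rfloor\}$ and $d_k=2^k$ for $k\in[K]$. There are $2^{K+1}-2\le m$ rows. For $0\le\ell<2^K$, let $B_\ell$ contain row number $\ell\bmod2^k$ of group $k$, for every $k$. Uniform sampling gives a transversal scheme with $2^K\le r$ blocks of size $K\le\tau$. Moreover

$$\Theta\ge\tfrac12\sum_{k=1}^K2^{k-1}\phi(2^k)\ge K/8.\qquad\square$$

Appending zero columns to (8) changes none of these quantities. The system can thus be made underdetermined, with a sparse binary solution.

Theorems 3.2 and 4.2(a) together answer the question of the Introduction.

**Corollary 4.3.** *Let $\rho_{\rm cov}(A)$ and $\rho_{\rm part}(A)$ be the suprema of $\rho$ over all standard schemes and over all standard partition schemes. Then, for $m\ge4$,*

$$\ln m-7\ \le\ \sup_A\frac{\rho_{\rm cov}(A)}{\rho_{\rm part}(A)}\ \le\ \ln m+C(\ln m)^{4/5},$$

*where $A$ ranges over all matrices with at most $m$ rows, none of them zero.*

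## 5 Long Steps

In this section $\lambda=0$, the rows have unit norm, and block sizes are unrestricted. Stepsizes up to $2/L_B$ at most double the weights, so they leave the order $\ln m$ unchanged. Longer steps can increase the Euclidean error. We control them in a different norm.

**Lemma 5.1.** *Suppose that a scheme has $\rho>0$ and*

$$H:=\sum_\ell\sqrt{p_\ell}\,t_\ell G_{B_\ell}\preceq M^{1/2}.$$

*Then $\mu\ge\rho$.*

*Proof.* We work on $\mathcal R(A^\top)$. Put $Q=M^{-1/2}$ and $H_\ell=\sqrt{p_\ell}\,t_\ell G_{B_\ell}$. From $H_\ell\preceq Q^{-1}$ we get $H_\ell^{1/2}QH_\ell^{1/2}\preceq I$, and so $H_\ell QH_\ell\preceq H_\ell$. One step from the error $h$ therefore gives

$$\begin{aligned}\mathbb E\|h^+\|_Q^2&=\|h\|_Q^2-2\langle h,M^{1/2}h\rangle+\sum_\ell\langle h,H_\ell QH_\ell h\rangle\\&\le\|h\|_Q^2-\langle h,M^{1/2}h\rangle\le(1-\rho)\|h\|_Q^2.\qquad\square\end{aligned}$$

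**Theorem 5.2.** *Let $\lambda=0$ and allow arbitrary stepsizes.*

*(a) If $A$ has $m$ unit rows, then for every scheme with $\mu>0$ there is a partition scheme with $\mu'\ge\mu/(C\sqrt{\ln m})$.*

*(b) For every $m\ge2$ there are a matrix with at most $m$ unit rows and a standard scheme with $\mu>0$ such that every partition scheme has $\mu'\le C\mu/\sqrt{\ln m}$.*

*Proof.* (a) Replace the weights $w_i$ by $w_i/4+1/(2m)$, and define $M$ and $\rho$ from the new weights. By (5) and $\|A\|^2\le m$, we now have

$$M\preceq I,\qquad\frac1{2m}\le w_i\le1,\qquad\rho\ge\mu/8.$$

Put $K=\lfloor\log_2(2m)\rfloor+1$, and let $N$ be the least integer with $4^N\ge K$.

*The blocks.* For $l=0,\dots,N$, apply Theorem A.3 to the vectors $a_i$ and to Bernoulli variables with means $\min\{1,16^lw_i\}$. The variance parameter is at most $16^l$. We obtain a set $D_l$ that contains all rows with $w_i\ge16^{-l}$ and satisfies

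$$\Big\|16^{-l}G_{D_l}-\sum_i\min\{w_i,16^{-l}\}\,a_ia_i^\top\Big\|\le4^{1-l}. \tag{12}$$

Let $E_l=D_l\setminus(D_0\cup\dots\cup D_{l-1})$. For $0\le k<K$, let $F_k$ consist of the rows outside all $D_l$ with $2^{-k-1}<w_i\le2^{-k}$. These sets partition $[m]$. The blocks $F_k$ will take long steps, and the blocks $E_l$ will stabilize them. With a constant $\sigma>0$ to be fixed below, choose

$$E_l:\ \ p=\tfrac14\,2^{-l},\ \ t=\sigma16^{-l};\qquad\qquad F_k:\ \ p=\tfrac14\,4^{-N},\ \ t=\sigma2^{N-k}.$$

The probabilities of the nonempty blocks add up to some $P\le1$. Divide them by $P$ and multiply the stepsizes by $P$. This preserves $pt$ and does not increase $\sqrt p\,t$. The resulting partition scheme has $M'=\frac\sigma4M_0$ and $H'\preceq\frac\sigma2H_0$, where

$$M_0=\sum_l32^{-l}G_{E_l}+2^{-N}\sum_k2^{-k}G_{F_k},\qquad H_0=\sum_l2^{-l/2}16^{-l}G_{E_l}+\sum_k2^{-k}G_{F_k}.$$

Write $M_0=\sum_iv_ia_ia_i^\top$ with the coefficients just displayed. A row in $E_l$ has $w_i\le16^{1-l}$. Hence

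$$v_i\ge2^{-l}w_i/16\ \text{ for }i\in E_l,\qquad v_i\ge2^{-N}w_i/16\ \text{ for all }i. \tag{13}$$

From (12) and the definition of $F_k$ we also have

$$16^{-l}G_{E_l}\preceq M+4^{1-l}I,\qquad\sum_k2^{-k}G_{F_k}\preceq2M,\qquad\text{and thus}\quad M_0\preceq12I. \tag{14}$$

*A family of bounds for $H_0$.* For integers $j\ge0$ put $X_j=2^jM_0+4^{-j}I$. We claim that $M\preceq17X_j$. For $j\ge N$ this follows from (13).

For $j<N$, every row of $D_j$ lies in some $E_l$ with $l\le j$, and so has $v_i\ge32^{-j}$. Then (12) and (13) give

$$M\preceq\sum_{i:\,w_i\ge16^{-j}}w_ia_ia_i^\top+16^{-j}G_{D_j}+4^{1-j}I\preceq16\cdot2^jM_0+2^jM_0+4^{1-j}I,$$

which proves the claim.

Next, $16^{-l}G_{E_l}\preceq18X_j$ for all $l$. For $l\le j$ use $16^{-l}G_{E_l}\preceq2^lM_0$. For $l>j$ use (14) and the claim. Since $\sum_{l\ge0}2^{-l/2}<3.42$, we obtain

$$H_0\preceq100X_j\qquad\text{for all }j\ge0. \tag{15}$$

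*Interpolation.* Split $h\in\mathcal R(A^\top)$ into its spectral components $h_j$, $j\ge0$, for the eigenvalues of $M_0$ in $(12\cdot8^{-j-1},\,12\cdot8^{-j}]$. By (15),

$$\|h_j\|_{H_0}^2\le1300\cdot4^{-j}\|h_j\|^2\le1300\cdot2^{-j/2}\langle h_j,M_0^{1/2}h_j\rangle.$$

The triangle and Cauchy–Schwarz inequalities give $H_0\preceq4500\,M_0^{1/2}$. With $\sigma=4500^{-2}$ we get $H'\preceq(M')^{1/2}$. Lemma 5.1 and (13) now yield

$$\mu'\ge\rho'\ge\sigma2^{-N}\rho/64.$$

Since $2^N<2\sqrt K$ and $\rho\ge\mu/8$, part (a) follows.

(b) Take the matrix (8) with $d_k=2^k$ and $K=\lfloor\log_2(m+2)\rfloor-1$. A transversal scheme has $\mu\ge\eta$. Consider a partition scheme with probabilities $p_B$, stepsizes $t_B$ and weights $\omega_B=p_Bt_B$. We may assume $\mu'>0$. Then $\beta:=\rho'/\eta$ is positive by (5).

The second moment of the error evolves under the map

$$\mathcal T(X)=\sum_Bp_B(I-t_BG_B)X(I-t_BG_B).$$

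This map is self-adjoint on the symmetric matrices with the trace inner product. Since $\mu'>0$, its powers tend to zero on all matrices $hh^\top$, and these span the space. Hence $\|\mathcal T\|<1$.

Testing with $X=u_ku_k^\top$ shows that the random variable $Y=t_B\langle u_k,G_Bu_k\rangle$ satisfies $\mathbb E(1-Y)^2\le1$. Thus $\mathbb EY^2\le4$, and (9) gives

$$\sum_Bp_Bt_B^2n_{Bk}^2\le16.$$

The proof of (11) did not use the form of the stepsizes. So every block that meets group $k$ has $\omega_Bd_k\ge\beta/2$. By the Cauchy–Schwarz inequality,

$$1=\Big(\sum_B\frac{n_{Bk}}{d_k}\Big)^2\le16\sum_{B:\ \omega_Bd_k\ge\beta/2}\frac{p_B}{(\omega_Bd_k)^2}.$$

We sum over $k$. For each $B$, the terms $(\omega_Bd_k)^{-2}$ that occur form a geometric series with sum at most $16/(3\beta^2)$. Therefore $K\le256/(3\beta^2)$, and

$$\mu'\le2\beta\eta\le20\mu/\sqrt K.\qquad\square$$

When blocks may overlap, long steps gain only a constant factor.

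**Proposition 5.3.** *Let $\lambda=0$ and let $A$ have unit rows. For every scheme with $\mu>0$ there is a standard scheme with $\mu'\ge\mu/68$.*

*Proof.* Take $N$ bins and $n_i=\lfloor Nw_i/2\rfloor$ copies of each $a_i$. Give each copy the uniform distribution on the bins. Since $M\preceq2I$, Lemma A.2 applies with $\varepsilon=1$. It places the copies so that their outer products add up to at most $4I$ in every bin. In particular, no bin contains more than four copies of one row.

Use the sets of rows in the nonempty bins as blocks, sampled uniformly. Add any uncovered rows as singletons of probability zero. Each block has $L_B\le4$, and row $i$ lies in at least $n_i/4$ of the sampled blocks. So $w_i'\ge n_i/(16N)\ge w_i/34$ for large $N$. By (5), $\mu'\ge\rho'\ge\rho/34\ge\mu/68$. $\square$

## 6 Conclusion and Further Work

Overlap lets RBSK give different weights to rows that are processed together with one scalar stepsize. With the standard stepsize, this is worth a factor $(1+o(1))\ln m$ in the worst case, measured by $\rho$. For blocks of size $\tau$ and overlap depth $r$, the factor has order $\min\{\tau,\ln m,\ln r\}$. The same orders hold for the one-step contraction of the dual gap, for every $\lambda\ge0$.

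The order $\sqrt{\ln m}$ for arbitrary stepsizes is proved only for $\lambda=0$ and unit rows, and its constant is too large for practical use. We know no counterpart of Lemma 5.1 in the presence of shrinkage. Whether long steps give the same global improvement for $\lambda>0$ remains open.

## A Mathematical Background

**Theorem A.1** (Marcus, Spielman and Srivastava [6]). *Let $v_1,\dots,v_N$ be independent, finitely supported random vectors with $\sum_i\mathbb E[v_iv_i^\top]=I$ and $\mathbb E\|v_i\|^2\le\varepsilon^2$. Then $\|\sum_iv_iv_i^\top\|\le(1+\varepsilon)^2$ with positive probability.*

The conclusion persists if $\sum_i\mathbb E[v_iv_i^\top]\preceq I$, because the deficit can be filled with short deterministic vectors. The following consequence uses the direct sum construction by which partitions are obtained in [6].

**Lemma A.2.** *Let $i$ and $j$ range over finite sets, and let $\pi_{ij}\ge0$ with $\sum_j\pi_{ij}=1$. Suppose that vectors $u_{ij}$ satisfy $\sum_i\pi_{ij}u_{ij}u_{ij}^\top\preceq I$ for each $j$, and $\|u_{ij}\|\le\varepsilon$ whenever $\pi_{ij}>0$. Then there is a map $i\mapsto j(i)$ with $\pi_{i\,j(i)}>0$ such that*

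$$\Big\|\sum_{i:\,j(i)=j}u_{ij}u_{ij}^\top\Big\|\le(1+\varepsilon)^2\qquad\text{for all }j.$$

*Proof.* Independently for each $i$, let $v_i=\mathbf e_j\otimes u_{ij}$ with probability $\pi_{ij}$. The matrix $\sum_iv_iv_i^\top$ is block diagonal, and its mean is at most $I$. Apply Theorem A.1. $\square$

**Theorem A.3** (Kyng, Luh and Song [3]). *Let $\xi_1,\dots,\xi_N$ be independent, finitely supported real random variables, and let $u_1,\dots,u_N$ be vectors. Define the variance parameter $V=\|\sum_i\operatorname{Var}[\xi_i]\,(u_iu_i^\top)^2\|$. Then there are values $\zeta_i$ in the support of $\xi_i$ with*

$$\Big\|\sum_i(\zeta_i-\mathbb E\xi_i)\,u_iu_i^\top\Big\|\le4\sqrt V.$$
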